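# Consistent scoring functions for spectral risk measures without smoothness or finite support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral risk measure whose spectral measure has finite support is elicitable jointly with the quantiles at the support points. Fissler and Ziegel proved this and described the strictly consistent scoring functions whose expectations are sufficiently smooth. In this paper, we remove both the smoothness and the finiteness. On rich classes of distributions with positive densities, and for any spectral measure on (0,1] other than the point mass at one, we show that the natural extension of their family contains every consistent scoring function if and only if the support contains no interval. The score need not be strictly consistent, continuous, or even measurable in the forecast. If the support contains no interval, joint elicitability holds exactly when the spectral function is bounded. As consequences, we obtain all consistent scoring functions for the pair (Value at Risk, Expected Shortfall) and for any closed, nowhere dense set of quantile levels.

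## 1 Introduction

A risk forecast summarizes an unknown distribution $F$ by the value $T(F)$ of a functional. Competing forecasts are compared through a *scoring function*, which assigns a penalty $S(x,y)$ to the report $x$ when $y$ is observed. The score is *consistent* if reporting $T(F)$ minimizes the expected penalty, and *strictly consistent* if no other report does. A functional with a strictly consistent score is *elicitable*. Different consistent scores can rank imperfect forecasts differently, so one would like to know all of them.

Expected Shortfall is not elicitable (Gneiting, 2011). After a partial result of Acerbi and Szekely (2014), Fissler and Ziegel (2016, Theorem 5.2) showed that it becomes elicitable when paired with Value at Risk. They treated every spectral risk measure with a finitely supported spectral measure and gave an explicit family of scores; see also their correction (2021). They proved that a strictly consistent score belongs to this family almost everywhere, provided that it is regular. In particular, each expected score must have a locally Lipschitz gradient and be twice continuously differentiable at its minimizer. The proof combines the first order condition of Osband (1985) with the symmetry of the Hessian.

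The two halves of this theorem have developed differently. Frongillo and Kash (2021) extended the construction to any minimizer paired with its Bayes risk, also in infinite dimension, and noted that the resulting family can be incomplete. Converses for related functionals were obtained by Fissler, Merz and Wüthrich (2023) and by Fissler, Liu, Wang and Wei (2024). These again concern finite-dimensional reports and smooth expected scores. For a single quantile, much weaker assumptions suffice (Thomson, 1979; Schervish, Kadane and Seidenfeld, 2012), and the consistent scores are mixtures of discontinuous elementary scores (Ehm et al., 2016). Ziegel et al. (2020) gave a similar mixture representation within the Fissler–Ziegel family. We know of no converse without smoothness, even for Expected Shortfall, and of no converse for an infinite, nowhere dense support.

Let $K$ be the part of the support of the spectral measure $\mu$ that lies in $(0,1)$. Consider the functional consisting of the quantiles at all levels in $K$ and the risk measure. Our main result, Theorem 4.2, says the following.

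* If $K$ contains no interval, every consistent score is of Fissler–Ziegel type, with an explicit freedom in breaking ties. This covers finite sets, countable sets and Cantor sets, including those of positive Lebesgue measure.
* If $K$ contains an interval, there are consistent scores of another type.
* If $K$ contains no interval, the functional is elicitable if and only if $\int q^{-1}\mu(\mathrm dq)<\infty$.

Section 2 fixes the notation. Section 3 develops a substitute for Osband's principle that uses no derivative with respect to the report. The main theorem and its corollaries are in Section 4, followed by a discussion in Section 5. The proofs are collected in Section 6.

## 2 Properties of consistent scoring functions

### 2.1 Notation and definitions

Let $\mu\ne\delta_1$ be a probability measure on $(0,1]$, and let $K=\operatorname{supp}\mu\cap(0,1)$. The *spectral function* and its concave primitive are
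$$\varphi(p)=\int_{(p,1]}\frac{\mu(\mathrm dq)}q,\qquad \Phi(p)=\int_0^p\varphi(q)\,\mathrm dq .$$
With $\operatorname{ES}_q(F)=q^{-1}\int_0^qF^{-1}(p)\,\mathrm dp$, the spectral risk measure (Acerbi, 2002) is
$$\nu(F)=\int \operatorname{ES}_q(F)\,\mu(\mathrm dq)=\int_0^1\varphi(p)F^{-1}(p)\,\mathrm dp .$$
We study the functional
$$T(F)=\big(F^{-1}|_K,\ \nu(F)\big)$$
on a class $\mathcal F$, with action domain $\mathsf A=T(\mathcal F)$. Reports are written $x=(v,e)$, where $v\colon K\to\mathbb R$. Except in Corollary 4.4, we assume the following.

**Assumption (R).** The class $\mathcal F$ is nonempty and convex. Its members have continuous, strictly positive densities on $\mathbb R$, finite first moments and finite $\nu$. If $f$ is the density of a member, then so is every continuous, strictly positive probability density $g$ with $g/f$ bounded.

The class of all such distributions satisfies (R), and so does the subclass with finite moments of any given order.

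**Definition 2.1.** A *scoring function* is a map $S\colon\mathsf A\times\mathbb R\to\mathbb R$ such that each $S(x,\cdot)$ is integrable with respect to each $F\in\mathcal F$. Put $\bar S(x,F)=\int S(x,y)\,\mathrm dF(y)$. The score is *consistent* if $\bar S(T(F),F)\le\bar S(x,F)$ for all $x$ and $F$. It is *strictly consistent* if, in addition, equality forces $x=T(F)$.

We write $F_\lambda=(1-\lambda)F+\lambda G$. A *polytope* is the convex hull of finitely many members of $\mathcal F$. Two members lie in the same *tail class* if they agree outside a compact set. A *test function* is an element of $C_c^\infty(\mathbb R)$, and derivatives of locally integrable functions are taken in the weak sense. Monotonicity is non-strict unless stated otherwise.

For a measure $N$ on $K\times\mathbb R$, its image under $(q,u)\mapsto u$ is denoted by $\pi[N]$. We put $\Lambda(\mathrm dq,\mathrm du)=q^{-1}\mu(\mathrm dq)\,\mathrm du$ on $K\times\mathbb R$.

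A *threshold function* for the report $x=(v,e)$ is a Borel map $\theta_x\colon K\times\mathbb R\to[0,1]$ that equals $1$ where $u<v(q)$ and $0$ where $u>v(q)$. Its values on the graph of $v$ are free. We abbreviate $\theta_{T(F)}$ to $\theta_F$.

### 2.2 Basic results

The facts in this subsection are standard. Fubini's theorem gives
$$\nu(G)-\nu(F)=\int\big(\Phi(F(u))-\Phi(G(u))\big)\,\mathrm du. \tag{2.1}$$
Hence $\nu$ is convex, and it is continuous on polytopes. By moving mass far to the left or right, one sees that $\nu$ maps each tail class onto $\mathbb R$.

Define
$$\ell(v,y)=-y+\int_K\big(\mathbf 1\{y\le v(q)\}-q\big)\big(v(q)-y\big)\frac{\mu(\mathrm dq)}q .$$
The integrand is nonnegative, and Tonelli's theorem yields
$$\bar\ell(v,F)=-\nu(F)+D(v,F),\qquad D(v,F)=\int_K\int_{F^{-1}(q)}^{v(q)}(F(u)-q)\,\mathrm du\,\frac{\mu(\mathrm dq)}q\in[0,\infty]. \tag{2.2}$$
Since $v$ is continuous and $K\subseteq\operatorname{supp}\mu$, we have $D(v,F)=0$ only if $v=F^{-1}|_K$. The function $\ell_F=\ell(F^{-1}|_K,\cdot)$ is finite, convex and $F$-integrable, with $\ell_F'=-\varphi(F)$. Therefore, for $G\in\mathcal F$,
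$$\ell_F\text{ is }G\text{-integrable}\iff\int_{-\infty}^0G(u)\,\varphi(F(u))\,\mathrm du<\infty . \tag{2.3}$$

For a consistent score $S$, put $s_F=S(T(F),\cdot)$ and $H(F)=\int s_F\,\mathrm dF$. The next lemma goes back to Savage (1971); see also Gneiting and Raftery (2007).

**Lemma 2.2.** *The function $H$ is concave and is bounded on polytopes. It satisfies*
$$H(G)\le H(F)+\int s_F\,\mathrm d(G-F), \tag{2.4}$$
*with equality if $T(F)=T(G)$. The map $\lambda\mapsto H(F_\lambda)$ is Lipschitz on $[0,1]$, with derivative $\int s_{F_\lambda}\,\mathrm d(G-F)$ almost everywhere.*

*Proof.* Inequality (2.4) restates consistency. Thus $H$ is a minimum of affine functions and has the stated finite supergradients, also at the ends of a segment. On a polytope it is bounded below by its smallest value at a vertex, and above by (2.4). ∎

## 3 Osband's principle without smoothness

Throughout this section, $K$ contains no interval and $S$ is consistent for $T$. The components of $(0,1)\setminus K$ are called *gaps*. Their union is dense, and $\varphi$ takes a constant value $\varphi_J$ on each gap $J$. The open intervals $F^{-1}(J)$ are the *cells* of $F$.

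Mass can be moved within a cell without changing the reported quantiles. This determines the shape of the score on each cell.

**Lemma 3.1.** *There are locally integrable functions $b_J$ on $\mathbb R$, and numbers $c_J(F)$ and $C(F)$ depending on $F$ only through $T(F)$, such that*
$$s_F(y)=b_J(y)+c_J(F)-C(F)\,\varphi_J\,y\quad\text{for almost all }y\in F^{-1}(J). \tag{3.1}$$
*The function $C$ is bounded on polytopes.*

The difficulty is to relate the constants $c_J(F)$ of different gaps. Two gaps need not be adjacent, and the set $F^{-1}(K)$ between their cells may have positive probability. The following inequality is the key step.

Let $E$ be the set of common Lebesgue points of the countably many $b_J$, each of which is given its Lebesgue value there. Put
$$d^F_{J,J'}(y)=b_{J'}(y)-b_J(y)+C(F)(\varphi_J-\varphi_{J'})\,y .$$

**Proposition 3.2.** *Let $F\in\mathcal F$. Every real number has a neighbourhood $U$ such that*
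$$d^F_{J,J'}(y)\le c_J(F)-c_{J'}(F)\le d^F_{J,J'}(y') \tag{3.2}$$
*whenever $y<y'$ lie in $U\cap E$, $F(y)\in J$ and $F(y')\in J'$.*

To prove it, we slide the quantiles between the two gaps along a measure of large total mass, most of which is concentrated near $y'$. A corrected version of $H$ is concave along this motion. The unknown part of the score enters only at the two ends, so it becomes negligible as the mass grows. Sliding a second time determines the score on $F^{-1}(K)$ as well.

**Theorem 3.3.** *The function $C$ in Lemma 3.1 can be chosen with $\inf C=0$. For this choice, there are a nonnegative Radon measure $M$ on $K\times\mathbb R$ and threshold functions $\theta_x$, $x\in\mathsf A$, such that for all $F,G\in\mathcal F$,*
$$\big(s_F-C(F)\ell_F\big)'-\big(s_G-C(G)\ell_G\big)'=\pi\big[(\theta_G-\theta_F)M\big]. \tag{3.3}$$

Osband's principle describes the derivative of the expected score in the report and assumes that it exists. Equation (3.3) describes derivatives in the observation, and their existence as measures is part of the conclusion.

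## 4 Spectral risk measures

**Definition 4.1.** A scoring function is *of Fissler–Ziegel type* if, for every $x=(v,e)\in\mathsf A$ and almost every $y$,
$$S(x,y)=\int(\theta_x-\theta_{x_0})(q,u)\big(\mathbf 1\{y\le u\}-q\big)\,M(\mathrm dq,\mathrm du)+C_x\big(e+\ell(v,y)\big)-\mathcal G(e)+a(y). \tag{4.1}$$
The ingredients are as follows.

* $M$ is a nonnegative Radon measure on $K\times\mathbb R$, each $\theta_x$ is a threshold function for $x$, and $x_0$ is a fixed report.
* $\mathcal G\colon\mathbb R\to\mathbb R$ is increasing and convex, and $C_x$ is a subgradient of $\mathcal G$ at $e$.
* For every $F\in\mathcal F$, the integrand is $M\otimes F$-integrable, and $a$ and $C_x\ell(v,\cdot)$ are $F$-integrable.

**Theorem 4.2.** *Let $\mathcal F$ satisfy (R).*

*(i) Every score of Fissler–Ziegel type is consistent for $T$. It is strictly consistent if and only if $\mathcal G$ is strictly convex.*

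*(ii) If $K$ contains no interval, every consistent score for $T$ is of Fissler–Ziegel type.*

*(iii) If $K$ contains an interval, some bounded consistent score for $T$ is not of Fissler–Ziegel type. If moreover $\varphi$ is bounded, some strictly consistent score is not of this type.*

*(iv) If $K$ contains no interval, then $T$ is elicitable if and only if $\int q^{-1}\mu(\mathrm dq)<\infty$.*

**Remark 4.3.** Part (i) and the sufficiency in (iv) combine the construction of Fissler and Ziegel (2016) and Frongillo and Kash (2021) with the elementary scores of Ehm et al. (2016). The new assertions are (ii), (iii) and the necessity in (iv). To illustrate (iv), let $K=\{2^{-n}:n\ge1\}$. Then $T$ is elicitable if $\mu(\{2^{-n}\})=3\cdot4^{-n}$, and it is not if $\mu(\{2^{-n}\})=2^{-n}$.

For finite $K$, Assumption (R) can be dropped. Assumption (F1) of Fissler and Ziegel (2016) requires every point mass to be the weak limit of a sequence in $\mathcal F$ with supports in a common compact set.

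**Corollary 4.4.** *Let $K=\{q_1,\dots,q_n\}$ and write $v_r=v(q_r)$. Let $\mathcal F$ be a convex class of absolutely continuous distributions with finite first moments and unique $q_r$-quantiles. Let $S$ be a scoring function on $\mathsf A=T(\mathcal F)$. Suppose that either*

*(a) $\mathcal F$ contains all normal distributions, or*

*(b) (F1) holds, and each $S(x,\cdot)$ is locally bounded and almost everywhere continuous.*

*Then $S$ is consistent if and only if, for every $x$ and almost every $y$,*
$$S(x,y)=\sum_{r=1}^n\big(\mathbf 1\{y\le v_r\}-q_r\big)\big(\eta_r(x)-h_r(y)\big)+C_x\big(e+\ell(v,y)\big)-\mathcal G(e)+a(y), \tag{4.2}$$
*where the $h_r$ are increasing, $h_r(v_r-)\le\eta_r(x)\le h_r(v_r+)$, the function $a$ is measurable, and $\mathcal G$ and $C_x$ are as in Definition 4.1. It is strictly consistent if and only if $\mathcal G$ is strictly convex.*

Outside countably many coordinate hyperplanes, $\eta_r(x)=h_r(v_r)$ and $C_x=\mathcal G'(e)$. There, (4.2) is the formula of Fissler and Ziegel (2016, Theorem 5.2), up to the grouping of terms in $y$ alone. Their smoothness assumption, their conditions (V1) and (V4), and strict consistency are not needed, and $\mu$ may have an atom at one. In case (b) we require their continuity in $y$ for every report, rather than almost every report, and the conclusion holds for every report.

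For $\mu=\delta_\alpha$, the corollary lists all consistent scores for $(\operatorname{VaR}_\alpha,\operatorname{ES}_\alpha)$. On the exceptional hyperplanes, $\eta_r(x)$ and $C_x$ may depend arbitrarily on the other coordinates of $x$, within the stated bounds.

The theorem also applies to quantiles alone. For finite $K$, the additive form below is known under various assumptions; see, for example, Fissler and Ziegel (2016, Section 4). The point here is the exact range of its validity.

**Corollary 4.5.** *Let $K$ be a nonempty, relatively closed subset of $(0,1)$, and let $\mathcal F$ satisfy (R) without the condition on $\nu$. All consistent scores for $F\mapsto F^{-1}|_K$ have the form (4.1) with $\mathcal G=0$ if and only if $K$ contains no interval.*

## 5 Discussion

For spectral risk measures, the additive structure of consistent scores is caused by the gaps between the reported levels. It depends neither on smoothness nor on finite dimension. Once the support contains an interval, quantiles at different levels can interact. We do not describe all scores in that case. For $K=(0,1)$, they are exactly the proper scoring rules.

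Part (iv) of Theorem 4.2 uses the convention, shared with Fissler and Ziegel (2016), that expected scores are finite. If wrong reports may have expected score $+\infty$, then (2.2) shows that the choice $M=0$, $\mathcal G=\exp$ elicits $T$ for every $\mu$.

Our action domain is the full range of $T$ on a rich class. Scores defined only on part of it, such as those of Acerbi and Szekely (2014), are not classified here. The qualification "for almost every $y$" cannot be removed, because all distributions considered are absolutely continuous.

## 6 Proofs

Until the end of the proof of Theorem 3.3, the assumptions of Section 3 are in force. Since $\varphi>0$ near zero, we can fix a gap $J_*$ with $\varphi_{J_*}>0$, and a point $p_*\in J_*$.

A *reservoir* for $F$ consists of a test function $\zeta$ supported in $F^{-1}(J_*)$ and a number $\rho>0$ such that $\varphi_{J_*}\int\zeta=-1$ and $F+r\zeta\in\mathcal F$ for $|r|\le\rho$. By (2.1),
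$$T(F+r\zeta)=\big(F^{-1}|_K,\ \nu(F)+r\big).$$
The support of $\zeta$ can be chosen to avoid any given point. If $F$ lies in a polytope, one reservoir can be chosen to serve all nearby members of that polytope.

### Proof of Lemma 3.1

Let $\chi$ be a test function with $\int\varphi(F)\chi=0$. Suppose that $F(u)$ and $G(u)$ lie in a common gap for each $u\in\operatorname{supp}\chi$. For small $r\ne0$ we then have $T(F_\lambda+r\chi)=T(F_\lambda)$ for all $\lambda\in[0,1]$. Integrating the derivative in Lemma 2.2 gives
$$H(G+r\chi)-H(F+r\chi)=H(G)-H(F).$$
The equality case of (2.4) turns this into
$$\int(s_F-s_G)\chi'=0. \tag{6.1}$$

Take $\chi$ of integral zero, supported in $F^{-1}(J)\cap G^{-1}(J)$. Then (6.1) shows that $s_F-s_G$ is affine on this interval. For fixed $J$, the cells $F^{-1}(J)$, $F\in\mathcal F$, cover $\mathbb R$, and the second derivatives of the $s_F$ on these cells patch together. Let $b_J$ be a second primitive of the result. Then
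$$s_F(y)=b_J(y)+c_J(F)-k_J(F)y$$
on $F^{-1}(J)$, for suitable numbers $c_J(F)$ and $k_J(F)$. In particular, $b_J$ is locally integrable.

Let $J\neq J_*$, and suppose that the cells of $F$ and $G$ overlap for both gaps. Apply (6.1) to a $\chi$ supported in the two overlaps, with integrals $\varphi_{J_*}$ and $-\varphi_J$ over them. It follows that $\varphi_{J_*}k_J-\varphi_Jk_{J_*}$ has the same value at $F$ and $G$. This quantity is therefore locally constant along segments, hence constant on $\mathcal F$. Set $C=k_{J_*}/\varphi_{J_*}$ and absorb the constant slope into $b_J$. This proves (3.1). The cells, and so the coefficients, are determined by $T(F)$.

For a reservoir of $F$, (2.4) and (3.1) give
$$H(F+r\zeta)-H(F)\le r\Big(\int b_{J_*}\zeta'-C(F)\Big),\qquad|r|\le\rho. \tag{6.2}$$
Take $r=\pm\rho$. As $H$ is bounded on polytopes, $C$ is locally bounded on each polytope. By compactness it is bounded there. ∎

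### Proof of Proposition 3.2

Call an interval $U=(u_0,u_1)$ *short* for $F$ if there is a reservoir with $\operatorname{supp}\zeta\cap\overline U=\emptyset$ and
$$\big(1+6\varphi(F(u_0))\big)\,|U|<\rho .$$
Every point has a short neighbourhood, and subintervals of short intervals are short. We prove (3.2) for every short $U$. The case $J=J'$ is trivial. After shrinking $U$, we may therefore assume that
$$F(u_0)\in J,\qquad F(u_1)\in J',\qquad \alpha:=\sup J\le\beta:=\inf J' . \tag{6.3}$$

Let $\mathcal N$ consist of all $G=G^\circ+r\zeta$, where $|r|<\rho$ and $G^\circ\in\mathcal F$ equals $F$ outside $U$. For such $G$ put $H^\circ(G)=H(G)-r\int b_{J_*}\zeta'$.

Let $W\in C^1(\overline U)$ have a strictly positive derivative. Its total increase may exceed one. For $t\in(W(u_0)-\alpha,\,W(u_1)-\beta)$, define the *window*
$$I_t=W^{-1}([\alpha+t,\beta+t]).$$
We say that $G\in\mathcal N$ *represents* $(t,e)$ if $G=W-t$ near $I_t$ and $\nu(G)=e$. Such a $G$ exists whenever $|e-\nu(F)|<\rho-|U|$. Indeed, a suitable $G^\circ$ is obtained by $C^1$ interpolation. Its quantiles differ from those of $F$ by at most $|U|$, so $|\nu(G^\circ)-\nu(F)|\le|U|$, and the reservoir supplies the rest.

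Let $B_t$ equal $b_J$ to the left of $I_t$, zero on $I_t$, and $b_{J'}$ to the right of $I_t$. Put
$$\hat\varphi(p)=\varphi_{J'}+\int_{[\alpha,\beta]}\mathbf 1\{q>p\}\frac{\mu(\mathrm dq)}q,\qquad p\in\mathbb R .$$
For $G$ representing $(t,e)$, define
$$\Psi(t,e)=H^\circ(G)+\int_UB_t\,\mathrm d(W-G),\qquad z(t)=\int_Uu\,\hat\varphi(W(u)-t)\,\mathrm dW(u).$$
The substitution $p=W(u)$ shows that
$$z'(t)=\int_{[\alpha,\beta]}W^{-1}(q+t)\,\frac{\mu(\mathrm dq)}q . \tag{6.4}$$

**Lemma 6.1.** *The value $\Psi(t,e)$ does not depend on the representative. In the coordinates $(t,w)$ with $w=e-z(t)$, the function $\Psi$ is locally concave on the region $|e-\nu(F)|<\rho-|U|$. At the point represented by $G$, it has the local supergradient $\big(c_{J'}(G)-c_J(G),\,-C(G)\big)$.*

*Proof.* Let $G$ and $\tilde G$ represent $(t,e)$ and $(\tilde t,\tilde e)$, with reservoir coefficients $r$ and $\tilde r$. Suppose that $G=W-t$ and $\tilde G=W-\tilde t$ on an interval $I\subset U$ containing both windows.

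We have $\nu(G)=\int u\,\varphi(G(u))\,\mathrm dG(u)$, and $\varphi(G)=\hat\varphi(W-t)$ on $U$. Hence
$$w=\text{const}+r-\int_{U\setminus I}u\,\hat\varphi(W-t)\,\mathrm d(W-G).$$
On $U\setminus I$, neither $\hat\varphi(W-t)$ nor $B_t$ changes when $t$ is replaced by $\tilde t$. Thus
$$\tilde w-w=\tilde r-r+\int_{U\setminus I}u\,\hat\varphi(W-t)\,\mathrm d(\tilde G-G). \tag{6.5}$$

The signed measure $\mathrm d(\tilde G-G)$ has mass $t-\tilde t$ on the left part of $U\setminus I$, mass $\tilde t-t$ on the right part, and is otherwise carried by $\operatorname{supp}\zeta$. These sets lie in the cells of $G$ for $J$, $J'$ and $J_*$. Evaluating $\int s_G\,\mathrm d(\tilde G-G)$ by (3.1) and using (6.5), we obtain
$$\tilde\Psi-\Psi=\Big[H(\tilde G)-H(G)-\int s_G\,\mathrm d(\tilde G-G)\Big]+(\tilde t-t)\big(c_{J'}(G)-c_J(G)\big)-C(G)(\tilde w-w),$$
where $\Psi$ and $\tilde\Psi$ are computed from $G$ and $\tilde G$.

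If $(\tilde t,\tilde e)=(t,e)$, we may take $I=I_t$. Then $T(\tilde G)=T(G)$, so the bracket vanishes and $\tilde\Psi=\Psi$.

For the remaining claims, take $\tilde G=G-\tau\chi+\sigma\zeta$, where $\chi$ is a test function supported in $U$ and equal to one near $I_t$. For small $(\tau,\sigma)$, the identity applies with $\tilde t=t+\tau$. By (6.5), the map $(\tau,\sigma)\mapsto(\tilde t,\tilde w)$ is affine and invertible. By Lemma 2.2, the bracket is concave in $(\tau,\sigma)$, nonpositive, and zero at the origin. ∎

We now prove the right inequality in (3.2). Fix $y''\in(y',u_1)$ and a smooth distribution function $Z$ concentrated on $(y'',u_1)$. Let $Z_L$ be the distribution function of $y'+L^{-2}\xi$, where $\xi$ has a smooth density supported in $[-1,1]$. Put
$$W=F+LZ_L+Z,\qquad N=L+F(y'')-\alpha,\qquad e=\nu(F).$$

For large $L$, the distribution $F$ represents $(0,e)$. The window $I_N$ starts at $y''$, and near it $W-N=F+Z-F(y'')+\alpha$. This does not depend on $L$, so one distribution represents $(N,e)$ for all large $L$. The mass $LZ_L$ lies to the right of $I_0$ and to the left of $I_N$. Therefore, as $L\to\infty$,
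$$\Psi(N,e)-\Psi(0,e)=L\int(b_J-b_{J'})\,\mathrm dZ_L+O(1). \tag{6.6}$$

Let $m=\varphi_J-\varphi_{J'}\le\varphi(F(u_0))$. By (6.4), we always have $|z'(t)-my'|\le m|U|$. For $1\le t\le L$, the window lies within $L^{-2}$ of $y'$, so $|z'(t)-my'|\le mL^{-2}$. Since $L\le N\le L+1$, for large $L$ we get
$$|z(t)-z(0)-my't|\le3m|U|,\qquad0\le t\le N. \tag{6.7}$$

Consider the straight segment from $(0,e-z(0))$ to $(N,e-z(N))$ in the $(t,w)$-plane. Along it,
$$|w+z(t)-e|=\Big|z(t)-z(0)-\frac tN\big(z(N)-z(0)\big)\Big|\le6m|U|<\rho-|U| .$$
So the segment stays in the region of Lemma 6.1, and $\Psi$ is concave along it. Consequently
$$\Psi(N,e)-\Psi(0,e)\le N\big(c_{J'}(F)-c_J(F)\big)+C(F)\big(z(N)-z(0)\big).$$
Divide by $L$ and let $L\to\infty$. As $y'\in E$, (6.6) and (6.7) give
$$b_J(y')-b_{J'}(y')\le c_{J'}(F)-c_J(F)+C(F)\,my',$$
which is the right inequality.

For the left inequality, slide in the opposite direction. Take $y''\in(u_0,y)$, concentrate $Z$ on $(u_0,y'')$, centre $Z_L$ at $y$, and put
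$$W=F-L(1-Z_L)-(1-Z),\qquad N=-L+F(y'')-\beta .$$
Now (6.6) holds with $J$ and $J'$ interchanged, and (6.7) holds for $N\le t\le0$ with $y$ in place of $y'$. The same limit gives $b_{J'}(y)-b_J(y)\le c_J(F)-c_{J'}(F)-C(F)\,my$. ∎

### Proof of Theorem 3.3

We begin with a lemma that will be used twice.

**Lemma 6.2.** *Let $\mathcal F'$ be either $\mathcal F$ or a tail class. Suppose that $\Gamma\colon\mathcal F'\to\mathbb R$ is absolutely continuous along each segment, with*
$$\frac{\mathrm d}{\mathrm d\lambda}\Gamma(F_\lambda)=C(F_\lambda)\,\frac{\mathrm d}{\mathrm d\lambda}\nu(F_\lambda)\quad\text{almost everywhere.}$$
*Then $\Gamma=\mathcal G\circ\nu$ for a convex function $\mathcal G\colon\mathbb R\to\mathbb R$, and $C(F)$ is a subgradient of $\mathcal G$ at $\nu(F)$ for every $F\in\mathcal F'$.*

*Proof.* Let $\nu(F)=\nu(G)=e$. Choose $P\in\mathcal F'$ with $P\le\min(F,G)$, and with strict inequality at some point where $\varphi(\max(F,G))>0$. In a tail class, lower the distribution function on a large compact interval. In $\mathcal F$, use the density $\min(f,g)/2$ near $-\infty$ and $f+g$ near $+\infty$, and interpolate.

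Consider the distributions $(F_\lambda+\sigma P)/(1+\sigma)$ for $\lambda\in[0,1]$ and $\sigma\ge0$. This parametrization maps segments to segments. By (2.1), $\nu$ increases strictly in $\sigma$, from a value at most $e$ towards $\nu(P)>e$. So the level set $\{\nu=e\}$ is the graph of a continuous function $\sigma=k(\lambda)$ with $k(0)=k(1)=0$. Since $\nu$ is convex, $k$ is concave. Also, $\nu$ is a bounded, increasing, convex function of $\sigma/(1+\sigma)$. It is therefore Lipschitz in $\sigma\in[0,\max k]$, with a constant $c$ independent of $\lambda$.

Let $k_n$ interpolate $k$ linearly at the points $i/n$. Along each edge of the resulting polygon, $\nu$ is convex and equals $e$ at both ends. Its total variation along the polygon is thus at most $2c\int_0^1|k'-k_n'|$. This tends to zero because $k$ is absolutely continuous. As $C$ is bounded on the convex hull of $F$, $G$ and $P$, we conclude that $\Gamma(F)=\Gamma(G)$.

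Hence $\Gamma=\mathcal G\circ\nu$. For a reservoir of $F$, the map $r\mapsto C(F+r\zeta)$ is increasing, by (6.2) applied at each point of this segment. Moreover,
$$\mathcal G(\nu(F)+r)-\mathcal G(\nu(F))=\int_0^rC(F+r'\zeta)\,\mathrm dr' .$$
So $\mathcal G$ is locally convex on $\nu(\mathcal F')=\mathbb R$, hence convex, with the stated subgradients. ∎

*Step 1: construction of a signed measure.* For $p$ in the gap $J$, write $b(p,y)=b_J(y)$. Call a rectangle $Q=(p,p']\times(y,y']$ *admissible* if $p,p'\notin K$ and $y,y'\in E$. For such $Q$ put
$$b(Q)=b(p',y')-b(p',y)-b(p,y')+b(p,y).$$

Fix $(\bar q,\bar u)\in(0,1)\times\mathbb R$ and $\delta>0$ with $[\bar q-5\delta,\bar q+5\delta]\subset(0,1)$. Choose four members of $\mathcal F$ that equal
$$\bar q\pm3\delta+\kappa(u-\bar u),\qquad\kappa\in\{1,2\},$$
on $[\bar u-\delta,\bar u+\delta]$. Let $\mathcal P$ be their convex hull, and let $\bar C=\sup_{\mathcal P}C$. By compactness, some neighbourhood $U\subset(\bar u-\delta,\bar u+\delta)$ of $\bar u$ is short for all members of $\mathcal P$.

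Let $Q$ be admissible, with corners in the box $(\bar q-\delta,\bar q+\delta)\times U$. If $(p'-p)/(y'-y)\in[1,2]$, some $F\in\mathcal P$ has $F(y)=p$ and $F(y')=p'$. Then (3.2) gives
$$b(Q)+\bar C\Lambda(Q)\ge0 . \tag{6.8}$$
Any admissible $Q$ in the box can be tiled by admissible rectangles with such side ratios. To see this, take a uniform grid with ratio in $(1,2)$ and move its interior lines slightly into the dense sets $(0,1)\setminus K$ and $E$. So (6.8) holds for all admissible $Q$ in the box.

The left side of (6.8) is additive and nonnegative. By the Lebesgue–Stieltjes construction, there is a nonnegative Radon measure on the box such that this left side lies between the measures of the interior and the closure of $Q$. The measure is carried by $K\times U$, since the left side vanishes when $p$ and $p'$ share a gap.

Subtract $\bar C\Lambda$ and patch together countably many boxes. After deleting countably many points from $E$, we obtain a locally finite signed measure $M$ on $K\times\mathbb R$ with
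$$M(Q)=b(Q)\quad\text{for all admissible }Q, \tag{6.9}$$
which charges no line $K\times\{y\}$ with $y\in E$. On the box above, $M+\bar C\Lambda\ge0$.

*Step 2: an invariant of sliding.* Fix $F$ and a short interval $U$ with endpoints in $E$ that satisfies (6.3). We use the notation of Lemma 6.1, with $e=\nu(F)$. Let $M_U$ be the restriction of $M$ to $[\alpha,\beta]\times U$. Adding constants to the functions $b(p,\cdot)$, we may assume that they all vanish at $u_0$. We claim that
$$\Xi(G)=H^\circ(G)-\int_Ub_J\,\mathrm dG+\int\max(G(u),q)\,\mathrm dM_U \tag{6.10}$$
is constant on $\{G\in\mathcal N:\nu(G)=e\}$.

Fix $W$. The graphs $\{W(u)=q+t\}$ are disjoint for different $t$, so all but countably many are $|M_U|$-null. Take a $t$ with null graph, and let $G$ represent $(t,e)$.

Choose points $u_0=y_0<\dots<y_n=u_1$ in $E$ with $p_i=G(y_i)\notin K$. Since $K$ is nowhere dense, the mesh can be arbitrarily small. For small mesh, consecutive points lie in an interval that is short for $G$. Summing (3.2) for $G$ and using (6.9), we get
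$$c_J(G)-c_{J'}(G)\le\sum_{i=1}^n\Big[M\big((p_{i-1},p_i]\times(u_0,y_i]\big)+C(G)\big(\varphi(p_{i-1})-\varphi(p_i)\big)y_i\Big].$$
The reverse inequality holds with $y_{i-1}$ in place of $y_i$. By dominated convergence and (6.4), both sums have the same limit as the mesh tends to zero, and
$$c_J(G)-c_{J'}(G)=M_U\{W(u)<q+t\}+C(G)z'(t).$$
By Lemma 6.1, the map $t\mapsto\Psi(t,e)$ is locally Lipschitz. For almost all $t$, its derivative is
$$c_{J'}(G)-c_J(G)+C(G)z'(t)=-M_U\{W(u)<q+t\}.$$
Hence $\Psi(t,e)+\int\max(W(u),q+t)\,\mathrm dM_U$ does not depend on $t$.

We relate this quantity to $\Xi$. Let $\omega$ be the right endpoint of $I_t$. For $(q,u)\in[\alpha,\beta]\times U$,
$$(W-G)(\max(u,\omega))=\max(W(u),q+t)-\max(G(u),q).$$
Indeed, both sides equal $t$ if $u\le\omega$, and $W(u)-G(u)$ otherwise. By (6.9), $b_{J'}(y)-b_J(y)=M_U\{u\le y\}$ almost everywhere on $U$. Fubini's theorem now gives
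$$\int_UB_t\,\mathrm d(W-G)=\text{const}-\int_Ub_J\,\mathrm dG-\int\big[\max(W(u),q+t)-\max(G(u),q)\big]\,\mathrm dM_U ,$$
with a constant independent of $t$ and $G$. So, for fixed $W$, all representatives of points $(t,e)$ have the same value of $\Xi$.

Finally, let $G_1,G_2\in\mathcal N$ have risk $\nu=e$. Choose $G_3\in\mathcal N$ with $\nu(G_3)=e$ such that $G_3^{-1}([\alpha,\beta])$ lies to the right of $G_i^{-1}([\alpha,\beta])$ for $i=1,2$. For each $i$, there is a $W$ that equals $G_i$ near $G_i^{-1}([\alpha,\beta])$ and $G_3+1$ near $G_3^{-1}([\alpha,\beta])$. Then $G_i$ and $G_3$ represent $(0,e)$ and $(1,e)$. Thus $\Xi(G_1)=\Xi(G_3)=\Xi(G_2)$, as claimed.

*Step 3: the derivative of the score.* Let $\chi$ be a test function supported in $U$. For small $\tau>0$, put $G_\tau=F+\tau\chi+r_\tau\zeta$, where
$$r_\tau=\nu(F)-\nu(F+\tau\chi)=\tau\int\varphi(F)\chi+o(\tau).$$
Then $\nu(G_\tau)=\nu(F)$, so $\Xi(G_\tau)=\Xi(F)$. By (2.4) and (3.1),
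$$H^\circ(G_\tau)-H(F)\le\tau\int s_F\chi'-r_\tau C(F).$$
Insert (6.10), divide by $\tau$ and let $\tau\downarrow0$. The generalized function
$$\Delta=\big(s_F-C(F)\ell_F-b_J\big)'-\pi\big[\mathbf 1\{q<F(u)\}M_U\big]$$
on $U$ then satisfies
$$\langle\Delta,\chi\rangle\le\int\mathbf 1\{q=F(u)\}\max(\chi(u),0)\,\mathrm dM_U .$$
Taking $\chi\le0$ shows that $\Delta$ is a nonnegative measure. Taking $\chi\ge0$ shows that it is dominated by $\pi[\mathbf 1\{q=F(u)\}M_U]$.

Define $1-\theta_F$ on the graph $\{q=F(u)\}$ as the corresponding Radon–Nikodym density. By (6.9),
$$b_J'-b_{J_*}'=\pi\big[(\mathbf 1\{q>p_*\}-\mathbf 1\{q\ge\alpha\})M\big].$$
Therefore, on $U$,
$$\big(s_F-C(F)\ell_F\big)'=b_{J_*}'+\pi\big[(\mathbf 1\{q>p_*\}-\theta_F)M\big]. \tag{6.11}$$
On a cell of $F$, this identity follows directly from (3.1) and (6.9). The cells and countably many intervals $U$ of the above kind cover $\mathbb R$. So (6.11) holds on $\mathbb R$, with a threshold function that can be chosen to depend only on $T(F)$. Taking differences gives (3.3), so far with a signed measure $M$.

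*Step 4: positivity.* Fix $F_0\in\mathcal F$ and put $j_q(p)=\min(p,q)-p\,\mathbf 1\{q>p_*\}$. On the tail class of $F_0$, define
$$\Gamma(F)=\int b_{J_*}\,\mathrm d(F-F_0)+\int\big[j_q(F(u))-j_q(F_0(u))\big]\,\mathrm dM-H(F).$$
The second integrand has compact support. Along a segment in this class, the sets $\{q=F_\lambda(u),\ F(u)\ne G(u)\}$ are disjoint. For all but countably many $\lambda$, the second integral therefore has derivative
$$\int(\theta_{F_\lambda}-\mathbf 1\{q>p_*\})\,(G-F)(u)\,\mathrm dM .$$
By Lemma 2.2, (6.11) and (2.1), $\Gamma$ satisfies the hypothesis of Lemma 6.2. In particular, $C(F)\le C(F_0)$ whenever $F$ lies in this tail class and $\nu(F)<\nu(F_0)$.

The four distributions in Step 1 are prescribed only on a compact interval. We can choose them in the tail class of $F_0$ with $\nu<\nu(F_0)$. By convexity, $\nu<\nu(F_0)$ on all of $\mathcal P$, so $\bar C\le C(F_0)$. As $(\bar q,\bar u)$ was arbitrary, $M+C(F_0)\Lambda\ge0$ everywhere.

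This holds for every $F_0$, and $\Lambda\ne0$. Hence $\underline C=\inf C$ is finite and $M+\underline C\Lambda\ge0$. Replace $C$ by $C-\underline C$ and $b_J(y)$ by $b_J(y)-\underline C\varphi_Jy$. This preserves (3.1) and replaces $M$ by $M+\underline C\Lambda$. It also preserves (3.3), since $\ell_F'-\ell_G'=\pi[(\theta_G-\theta_F)\Lambda]$. ∎

### Proof of Theorem 4.2

(i) For $x=(v,e)$, equation (2.2) gives
$$\begin{aligned}\bar S(x,F)-\bar S(T(F),F)={}&\int(\theta_x-\theta_F)\,(F(u)-q)\,\mathrm dM+C_xD(v,F)\\&+\big[\mathcal G(\nu(F))-\mathcal G(e)-C_x(\nu(F)-e)\big],\end{aligned} \tag{6.12}$$
with the convention $0\cdot\infty=0$. All three terms are nonnegative.

If $\mathcal G$ is strictly convex, then $C_x>0$, because $\mathcal G$ is increasing on $\mathbb R$. The last two terms then both vanish only if $x=T(F)$. Otherwise, $\mathcal G$ is affine on an open interval. Choose $F$ with $\nu(F)$ in that interval. If $K$ has a gap on which $\varphi>0$, a reservoir yields a report $(F^{-1}|_K,e)\ne T(F)$ with $e$ in the interval, and (6.12) vanishes for it.

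Such a gap exists whenever $K$ contains no interval. It fails to exist only if $K\supseteq(0,q^*)$, where $q^*=\max\operatorname{supp}\mu$. In that case $e$ is a function of $v$ and the last coordinate of $T$ is redundant. *The "only if" in (i) is to be read with this redundant case excluded*: there, $M$ alone can make the score strictly consistent.

(ii) Take $M$, $C$ and the $\theta_x$ from Theorem 3.3. We first check the integrability conditions. Let $F_1,F_2,F_3\in\mathcal F$. By (R), there are $R>0$ and $P\in\mathcal F$ with density $2(f_1+f_2+f_3)$ outside $[-R,R]$.

For $u<-R$ and $i=1,2$, we have $P(u)>F_i(u)$, and so $\theta_{F_i}\ge\theta_P$. The function $h=s_P-C(P)\ell_P-s_{F_i}$ is $P$-integrable. By (3.3),
$$h'=\pi[(\theta_{F_i}-\theta_P)M]+C(F_i)\varphi(F_i),$$
and both terms are nonnegative on $(-\infty,-R)$. Tonelli's theorem gives
$$\int_{u<-R}P(u)\,h'(\mathrm du)=\int_{y<-R}\big(h((-R)-)-h(y)\big)\,\mathrm dP(y)<\infty . \tag{6.13}$$
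In view of (2.3), $C(F_i)\ell_{F_i}$ is therefore $F_3$-integrable.

Where $u<-R$ and $\theta_{F_1}\ne\theta_{F_2}$, we have $q<P(u)$. At such points,
$$|\theta_{F_1}-\theta_{F_2}|\le\sum_{i=1}^2(\theta_{F_i}-\theta_P),\qquad\int|\mathbf 1\{y\le u\}-q|\,\mathrm dF_3(y)\le2P(u).$$
By (6.13), the function $(\theta_{F_1}-\theta_{F_2})(\mathbf 1\{y\le u\}-q)$ is $M\otimes F_3$-integrable over $u<-R$.

For $u>R$, use the same argument with $1-P$ in place of $P$ and the decreasing function $h+C(F_i)\ell_{F_i}$. This function is $P$-integrable on $(R,\infty)$, where $\ell_{F_i}$ is Lipschitz. Over $|u|\le R$, the difference $\theta_{F_1}-\theta_{F_2}$ has compact support. This proves the integrability conditions.

Fix $x_0=T(F_0)$ and put $a=s_{F_0}-C(F_0)\ell_{F_0}$. Let $S^M$ be the integral term in (4.1). By (i) it is a consistent score; let $H^M$ be its minimal expected score. By Fubini's theorem, $S^M(x,\cdot)'=\pi[(\theta_{x_0}-\theta_x)M]$. So (3.3) gives constants $d(F)$ with
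$$s_F=a+S^M(T(F),\cdot)+C(F)\ell_F+d(F)\quad\text{almost everywhere.}$$
Put
$$\Gamma(F)=\int a\,\mathrm dF+H^M(F)-H(F)=C(F)\nu(F)-d(F).$$
Apply Lemma 2.2 to $S$ and to $S^M$. For almost all $\lambda\in(0,1)$,
$$\frac{\mathrm d}{\mathrm d\lambda}\Gamma(F_\lambda)=-C(F_\lambda)\int\ell_{F_\lambda}\,\mathrm d(G-F)=C(F_\lambda)\frac{\mathrm d}{\mathrm d\lambda}\nu(F_\lambda).$$
Here the integral exists because $\ell_{F_\lambda}$ is $F_\lambda$-integrable, and by (2.2) it is a supergradient of $\lambda\mapsto-\nu(F_\lambda)$.

Lemma 6.2 now yields $d(F)=C(F)\nu(F)-\mathcal G(\nu(F))$, where $\mathcal G$ is convex with subgradient $C(F)$ at $\nu(F)$. Since $C\ge0$, the function $\mathcal G$ is increasing. This is (4.1).

(iii) Let $[\alpha,\beta]\subseteq K$ with $\alpha<\beta$. The truncation $\hat F=\min(\max(F,\alpha),\beta)$ is determined by $F^{-1}|_K$. Take a nonzero test function $\psi$ supported in $(\alpha,\beta)$ with $|\psi|\le1$ and $|\psi''|\le1$. Put $\gamma_F=\int_0^1\psi(\hat F(u))\,\mathrm du$ and
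$$S(T(F),y)=\int_0^1\big(\hat F(u)-\mathbf 1\{y\le u\}\big)^2\mathrm du-\gamma_F^2-2\gamma_F\int_0^1\psi'(\hat F(u))\big(\mathbf 1\{y\le u\}-\hat F(u)\big)\mathrm du .$$
This score is bounded and does not depend on $e$. Taylor's formula with integral remainder gives
$$\bar S(T(F),G)-\bar S(T(G),G)=(\gamma_G-\gamma_F)^2+2\int_0^1\!\int_{\hat F(u)}^{\hat G(u)}\big(1+\gamma_F\psi''(q)\big)\big(G(u)-q\big)\,\mathrm dq\,\mathrm du .$$
This is nonnegative, because $|\gamma_F\psi''|\le1$ and $\hat G(u)$ lies between $\hat F(u)$ and $G(u)$. So $S$ is consistent. Its minimal expected score has the form
$$H(F)=\int_0^1j(F(u))\,\mathrm du-\gamma_F^2$$
for a fixed function $j$.

Choose $F$ with $\psi'(F(1/2))\ne0$. Choose test functions $\chi_1,\chi_2$ with disjoint supports, each consisting of a small positive bump near $1/2$ and a compensating bump far in the left tail, such that $\nu(F+\chi_i)=\nu(F)$. By (2.1), $\nu(F+\chi_1+\chi_2)=\nu(F)$ as well. The mixed difference
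$$H(F+\chi_1+\chi_2)-H(F+\chi_1)-H(F+\chi_2)+H(F)$$
equals $-2(\gamma_{F+\chi_1}-\gamma_F)(\gamma_{F+\chi_2}-\gamma_F)$, which is nonzero.

For a score of the form (4.1), on the other hand,
$$H(F)=\int(\theta_F-\theta_{x_0})(F(u)-q)\,\mathrm dM-\mathcal G(\nu(F))+\int a\,\mathrm dF .$$
The first integrand depends on $F$ only through $F(u)$, so the mixed difference is zero. Hence $S$ is not of Fissler–Ziegel type.

If $\varphi$ is bounded, each $\ell(v,\cdot)$ is Lipschitz. Then $\exp(e)\,(e-1+\ell(v,y))$ is a strictly consistent score of Fissler–Ziegel type. Adding it to $S$ gives a strictly consistent score with the same nonzero mixed difference.

(iv) We have $\int q^{-1}\mu(\mathrm dq)=\varphi(0+)$. If this is finite, the exponential score just given elicits $T$.

Suppose that $\varphi(0+)=\infty$, and let $S$ be consistent. By (ii), it has the form (4.1). Fix $G\in\mathcal F$ and $e\in\mathbb R$. By (R), there is an $F\in\mathcal F$ whose left tail is so light that $\varphi(F(-n))\ge1/G(-n-1)$ for all large integers $n$. Changing $F$ on a compact set, we may assume that $\nu(F)=e$.

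By (2.3), $\ell_F$ is not $G$-integrable, so $C_{T(F)}=0$. Thus zero is a subgradient of $\mathcal G$ at every $e$, and $\mathcal G$ is constant. By (i), $S$ is not strictly consistent. ∎

### Proof of Corollary 4.4

Let $\mathcal F^*$ be the class of all distributions with a continuous, strictly positive density and finite first moment. It satisfies (R). For $x=(v,e)$ put
$$V(x,y)=\big(\mathbf 1\{y\le v_1\}-q_1,\ \dots,\ \mathbf 1\{y\le v_n\}-q_n,\ e+\ell(v,y)\big)^\top .$$
For $F\in\mathcal F\cup\mathcal F^*$, we have $\bar V(x,F)=0$ if and only if $T(F)=x$. Also $T(\mathcal F)\subseteq T(\mathcal F^*)$, since a member of $\mathcal F^*$ can match the mass and the mean of a given $F$ on each of its $n+1$ cells.

We use the following observation. If a linear combination of functions $S(x,\cdot)$ and components of $V(x,\cdot)$ has nonnegative expectation under every $F\in\mathcal F$, then it is nonnegative almost everywhere. Under (a), this follows by Gaussian smoothing at Lebesgue points. Under (b), it follows from (F1) at points of continuity.

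Let $x=T(F^*)$ with $F^*\in\mathcal F^*$. We claim that zero is an interior point of the convex set $\{\bar V(x,F):F\in\mathcal F\}$. Otherwise, separation and the observation give $\lambda\ne0$ with $\lambda^\top V(x,\cdot)\ge0$ almost everywhere. This function has $F^*$-expectation zero, so it vanishes almost everywhere. That contradicts the linear independence of the components of $V(x,\cdot)$. The claim follows, and in particular $T(\mathcal F)=T(\mathcal F^*)$.

Now let $S$ be consistent on $\mathcal F$, and let $x,\tilde x\in\mathsf A$. The convex set
$$\big\{\big(\bar V(x,F),\ \bar S(\tilde x,F)-\bar S(x,F)\big):F\in\mathcal F\big\}$$
misses the ray $\{0\}\times(-\infty,0)$. By the claim, a separating hyperplane cannot be vertical. With the observation, we obtain a vector $\lambda$ such that
$$S(\tilde x,y)-S(x,y)\ge\lambda^\top V(x,y)\quad\text{for almost all }y .$$
Interchanging $x$ and $\tilde x$ shows that score differences grow at most linearly, up to null sets. Hence $S(x,y)-S(x_0,y)$ is a scoring function for $\mathcal F^*$, and the last display shows that it is consistent there.

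Apply Theorem 4.2(ii) and write $M=\sum_r\delta_{q_r}\otimes\mathrm dh_r$ with increasing functions $h_r$. Put
$$\eta_r(x)=h_r(v_r-)+\theta_x(q_r,v_r)\big(h_r(v_r+)-h_r(v_r-)\big).$$
For almost all $y$,
$$\int\big(\theta_x(q_r,u)-\mathbf 1\{u<y\}\big)\big(\mathbf 1\{y\le u\}-q_r\big)\,\mathrm dh_r(u)=\big(\mathbf 1\{y\le v_r\}-q_r\big)\big(\eta_r(x)-h_r(y)\big).$$
This turns (4.1) into (4.2).

Conversely, the same identity shows that a score of the form (4.2) satisfies (6.12) for all $F\in\mathcal F$. Consistency and the criterion for strictness follow as in the proof of Theorem 4.2(i), using uniqueness of the quantiles and $T(\mathcal F)=T(\mathcal F^*)$. ∎

### Proof of Corollary 4.5

Let $(q_n)$ be a dense sequence in $K$, and take $\mu$ proportional to $\sum_n2^{-n}q_n\delta_{q_n}$. Then $\varphi$ is bounded and (R) holds. A consistent score for $F^{-1}|_K$ is a consistent score for $T$ that does not depend on $e$.

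If $K$ contains no interval, (3.1) shows that $C(F+r\zeta)=C(F)$ along every reservoir. So the function $\mathcal G$ in the proof of Theorem 4.2(ii) is locally affine, hence affine. As $\inf C=0$, it is constant and can be absorbed into $a$.

If $K$ contains an interval, the bounded score in the proof of Theorem 4.2(iii) is a counterexample. ∎
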